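\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\sM}{\mathsf M}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\allowdisplaybreaks

\title{How Many Outcome Labels Does a Nonlinear Objective Need\\ in Offline Reinforcement Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

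\begin{document}
\maketitle

\begin{abstract}
Under state--action coverage, one label per trajectory is known to suffice for optimizing the expected return with polynomially many samples. We determine what it suffices for beyond the mean. Per-step costs are random and hidden, each trajectory is labeled with its realized total, and the objective is any monotone Lipschitz functional of the law of that total. We prove that the minimax sample complexity is $\Theta(CH^{k+1}\log|\cM|)$. Here $C$ is the concentrability, $H$ is the horizon, $\cM$ is the model class, and $k\ge2$ is the number of moments needed to determine the objective to accuracy $\eps$. The constants depend only on the objective and on $\eps$, and one pessimistic algorithm attains the bound for every objective. We then evaluate $k$. For the all-success objective with binary steps, $k=\Theta(\log(1/\eps))$. Counting the failed steps therefore replaces the known $2^{\Omega(H)}$ barrier by a tight quasi-polynomial cost. For conditional value at risk, $k=\exp(\Theta(\eps^{-1/2}))$, and accuracy of order $1/\log^2H$ already needs exponentially many trajectories. With process supervision, the horizon dependence is at most $H^3$ for all these objectives.
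\end{abstract}

\section{Introduction}
Many sequential datasets contain every decision but only one score per episode, such as the final bill or the number of mistakes. If the goal is the expected score, little is lost. \citet{jia} showed that state--action coverage suffices for learning from such labels, and \citet{ren} sharpened the dependence on the horizon.

The goal is often something else: the chance of making no mistake, or the average bill over the worst episodes. \citet{ren} began the offline study of nonlinear objectives under outcome supervision. They proved that the all-success objective needs $\Omega(2^H)$ pass/fail labels. They also gave a sufficient condition for efficient learning in terms of two inverse coefficients, which depend on the instance and can be infinite. They left open a characterization of the learnable objectives.

We study objectives that depend on the total, and we let the hidden per-step costs be random. The label is the exact total, which is the most informative label that is a function of the total.
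\begin{center}
\emph{For a given objective, how many trajectory totals does offline optimization require?}
\end{center}

The answer is governed by a quantity that involves no MDP. Let $\omega(k)$ be the largest change in the objective that can occur when sums of independent $[0,1]$-valued variables are replaced by other such sums with the same first $k$ moments (Definition~\ref{def:omega}). Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, for $k\ge2$,
\begin{equation}\label{eq:main}
\omega(k)<\eps<\omega(k-1)\quad\Longrightarrow\quad n^\star(\eps)=\Theta\bigl(C\,H^{k+1}\log|\cM|\bigr).
\end{equation}

Both parts of the exponent have a simple source. Cumulants add along a trajectory, so they pass from the behavior policy to any covered policy, at the price of one factor of $H$. The behavior policy can also add noise of variance $H$ that the target policy avoids. Reading the $k$-th cumulant through this noise costs $H^k$. The lower bound shows that nothing else about the law of the total transfers more cheaply.

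Equation~\eqref{eq:main} reduces the learning problem to one in probability theory.
\begin{center}
\emph{How many moments do the standard objectives need?}
\end{center}

For binary costs, $O(\log(1/\eps))$ moments suffice for every bounded loss, and the all-success objective needs that many. For conditional value at risk (CVaR) with costs in $[0,1]$, we prove $\omega(k)=\Theta(1/\log^2k)$. The lower bound rests on a factorization lemma. It says that every rapidly decaying, compactly supported signed measure of mass zero is a multiple of the difference between the laws of two independent sums.

\paragraph{Our contributions}
First, we determine the minimax sample complexity of every monotone Lipschitz objective, with no logarithmic gap in $H$, $C$ or $\log|\cM|$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It follows that a nondecreasing loss is learnable at a cost polynomial in both $H$ and $1/\eps$ exactly when it is a polynomial (Corollary~\ref{cor:poly}). Second, we show that the all-success objective costs $H^{\Theta(\log(1/\eps))}$ count labels (Theorem~\ref{thm:binary}). Third, we show that CVaR costs $H^{\exp(\Theta(\eps^{-1/2}))}$ labels (Theorem~\ref{thm:cvar}).

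\section{Preliminary}

\paragraph{MDPs with latent random costs}
A model $M$ has horizon $H\ge2$, finite layered state and action spaces, and a fixed initial state $s_1$. The available actions may depend on the state. The model specifies transition kernels $P_h(\cdot\mid s,a)$ and cost laws $G_h(\cdot\mid s,a)$ on $[0,1]$. A cost is one minus a reward.

Given $\tau=(s_1,a_1,\dots,s_H,a_H)$, the costs $X_h\sim G_h(\cdot\mid s_h,a_h)$ are independent. The total is $Y=\sum_hX_h$, and $Q^M_\tau$ is its law given $\tau$. Policies may randomize and may depend on past states and actions. They never see the costs.

\paragraph{Objectives}
An objective $\varrho$ assigns a real number to each compactly supported law on $[0,\infty)$. We write $\varrho(Y)$ for its value at the law of $Y$. Let $J_M(\pi)$ be the value of $\varrho$ at the law of the total under $\pi$ in $M$. Smaller values are better.

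\begin{assumption}[Monotone Lipschitz objective]\label{ass}
If $Y\le Y'$ almost surely, then $\varrho(Y)\le\varrho(Y')$. For every joint law of $(Y,Y')$, we have $|\varrho(Y)-\varrho(Y')|\le L\,\E\lceil|Y-Y'|\rceil$.
\end{assumption}

The ceiling allows discontinuous losses. The assumption covers $\E\ell(Y)$ for every nondecreasing $\ell$ with $\ell(y+1)-\ell(y)\le L$. It also covers spectral risk measures with bounded spectrum, including
\[
\CVaR_\alpha(Y)=\min_t\{t+\alpha^{-1}\E(Y-t)_+\},\qquad L=1/\alpha.
\]

\paragraph{Offline data and coverage}
The learner knows a finite class $\cM$ that contains the true model $M^\star$. It receives $n$ independent pairs $(\tau,Y)$ generated by a Markov behavior policy $\mu$. Write $J=J_{M^\star}$, let $d_h^\pi$ be the state--action occupancy in $M^\star$, and put
\[
C_{sa}(\pi)=\max_{h,s,a}d_h^\pi(s,a)/d_h^\mu(s,a).
\]

Fix $H$, $C\ge1$ and $\sM\ge2$. The \emph{minimax sample complexity} $n^\star(\eps)$ is the least $n$ with the following property. For every $\mu$ and every class with $|\cM|\le\sM$, some learner guarantees, for each $M^\star\in\cM$ and with probability at least $9/10$,
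\[
J(\widehat\pi)\le J(\pi)+\eps\quad\text{for all $\pi$ with }C_{sa}(\pi)\le C.
\]

\paragraph{Notation}
The Hellinger distance is given by $D^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so $\TV\le D$. We write $\kappa_j$ for the $j$-th cumulant and $\Delta_k(P,Q)=\max_{j\le k}|\kappa_j(P)-\kappa_j(Q)|$. Two laws share their first $k$ moments exactly when $\Delta_k=0$. The letter $c$ denotes a large universal constant that may change between lines, and $\lesssim$ hides such a constant.

\section{Minimax Offline RL from Trajectory Totals}

\subsection{Algorithm}
We use likelihood-based pessimism, as in \citet{uehara}. Let $\mathcal L(M)$ be the log-likelihood of the observed transitions and totals. The density of $Y$ given $\tau$ is taken with respect to $\sum_{M\in\cM}Q^M_\tau$. With $\beta=\log(2|\cM|/\delta)$, set
\begin{equation}\label{eq:alg}
\widehat\cM=\Bigl\{M:\mathcal L(M)\ge\max_{M'}\mathcal L(M')-\beta\Bigr\},\qquad
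\widehat\pi\in\arg\min_\pi\max_{M\in\widehat\cM}J_M(\pi).
\end{equation}
The algorithm does not need to know $\mu$, $C$ or $k$.

\subsection{Theoretical Analysis}

\begin{definition}[Twins and the moment modulus]\label{def:omega}
A \emph{sum law} is the law of a finite sum of independent $[0,1]$-valued variables. Laws $Q,Q'$ are \emph{$k$-twins} if they are finite mixtures $Q=\sum_jp_jQ_j$ and $Q'=\sum_jp_jQ_j'$ of sum laws, where $Q_j$ and $Q'_j$ share their first $k$ moments for each $j$. The \emph{moment modulus} of $\varrho$ is
\[
\omega(k)=\sup\{\varrho(Q')-\varrho(Q):Q,Q'\text{ are $k$-twins}\}.
\]
\end{definition}

The modulus is nonincreasing and does not depend on $H$. For an expected loss, mixtures do not change the supremum.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, the output of \eqref{eq:alg} satisfies, for all $\pi$ and all $k\ge2$,
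\[
J(\widehat\pi)-J(\pi)\le\omega(k)+L(ck)^k\sqrt{\frac{C_{sa}(\pi)H^{k+1}\log(2|\cM|/\delta)}{n}}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\subsection{Lower Bound}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Under Assumption~\ref{ass}, let $k\ge2$ and $0<\eps<\omega(k-1)$. There is a constant $K$, depending only on $\varrho$, $k$ and $\eps$, such that for all $H,C,\sM\ge K$,
\[
n^\star(\eps)\ge K^{-1}\,C\,H^{k+1}\log\sM .
\]
This holds even if the transitions and $\mu$ are known and every policy has $C_{sa}(\pi)\le C$.
\end{theorem}

The two theorems give \eqref{eq:main}. If $\eps<\omega(k)$ for every $k$, then $n^\star(\eps)$ is superpolynomial in $H$. The next bound loses one factor of $H$, but it allows $k$ to grow with $H$.

\begin{proposition}[Uniform lower bound]\label{prop:uniform}
Let $Q,Q'$ be $k$-twins whose sums have at most $k+1$ terms. Let $\varrho$ be monotone, and affine on the segment between $Q$ and $Q'$, with $\gamma=\varrho(Q')-\varrho(Q)>0$. If $C\ge8$ and $1\le k\le H/c$, then
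\[
n^\star(\gamma/8)\ge C\log\sM\cdot\bigl(H/(ck)\bigr)^{k+1}.
\]
If all terms of the sums are binary, the bound holds for models with binary costs.
\end{proposition}

\begin{corollary}[Fully polynomial learnability]\label{cor:poly}
Let $\ell:[0,\infty)\to\mathbb R$ be any nondecreasing function, and let $\varrho(Y)=\E\ell(Y)$. Then $n^\star(\eps)$ is bounded by a polynomial in $(H,1/\eps,C,\log\sM)$ if and only if $\ell$ is a polynomial.
\end{corollary}
These three results are proved in Appendix~\ref{app:lower}.

\begin{remark}[Other forms of supervision]\label{rem:process}
If the costs $X_h$ are observed, then $O(L^2CH^3\log\sM/\eps^2)$ trajectories suffice under Assumption~\ref{ass} (Appendix~\ref{app:upper}). The growth of the exponent is thus caused by aggregation alone. If the label is $\ell(Y)$, so that it coincides with the objective, our lower bounds still hold. So do our upper bounds when $\ell$ is strictly increasing.
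\end{remark}

\section{Offline RL from Success Counts}
Suppose each step succeeds with an unknown probability $r_h(s_h,a_h)$ and has cost one if it fails. Then $Y$ counts the failures. The loss $\mathbf 1\{Y>0\}$ gives $1-J(\pi)=\E_\pi\prod_hr_h(s_h,a_h)$, which is the all-success objective of \citet{ren}.

\begin{theorem}[Quasi-polynomial complexity of count labels]\label{thm:binary}
Restrict to models with costs in $\{0,1\}$. Let $H\ge c$, $C\ge8$ and $e^{-\sqrt H}\le\eps\le1/32$. For every $\ell:\{0,\dots,H\}\to[0,1]$, the objective $\E\ell(Y)$ has
\[
n^\star(\eps)\le C\log\sM\cdot H^{O(\log(1/\eps))}.
\]
For the all-success objective, $n^\star(\eps)\ge C\log\sM\cdot H^{\Omega(\log(1/\eps))}$. The implied constants are universal.
\end{theorem}
The proof is in Appendix~\ref{app:binary}. At constant accuracy, the upper bound is polynomial in $H$. It applies even when fully successful trajectories are so rare that none appears in the data.

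\section{Outcome-Based RL with Risk-Averse Objectives}
With costs in $[0,1]$, moments determine the total much more slowly.

\begin{theorem}[Complexity of CVaR]\label{thm:cvar}
Fix $\alpha\in(0,1/2]$ and let $\varrho=\CVaR_\alpha$. For $k\ge3$,
\[
\frac1{c\log^2k}\le\omega(k)\le\frac{c}{\alpha\log^2k}.
\]
For $C\ge8$ and $1/\log^2H\le\eps\le1/c$,
\[
n^\star(\eps)=C\log\sM\cdot H^{\exp(\Theta(\eps^{-1/2}))},
\]
with constants depending only on $\alpha$. If $H\ge c$, $C\ge8$ and $\eps\le1/(c\log^2H)$, then $n^\star(\eps)\ge2^{\Omega(H)}$. The upper bounds also hold, with $\alpha=1$, for the expectation of any nondecreasing convex $1$-Lipschitz loss.
\end{theorem}
The proof is in Appendix~\ref{app:cvar}. Without convexity, the modulus need not tend to zero.

\begin{example}[Exceeding a budget]
Let $\varrho(Y)=\PP(Y>1/2)$. Take the weights of the divided difference at $k+2$ points of $[0,1]$, two of which are $1/2$ and $1/2+u$. Their normalized positive and negative parts are one-term $k$-twins. As $u\downarrow0$, these laws concentrate on the two special points, so the gap tends to one. Proposition~\ref{prop:uniform}, with $k$ a small multiple of $H$, gives $n^\star(1/10)\ge2^{\Omega(H)}$.
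\end{example}

\section{Conclusion}
Under state--action coverage, order $H^{k+1}$ trajectory totals transfer $k$ moments to the target policy, and in the worst case they transfer no more. This determines the sample complexity of every monotone Lipschitz objective. The resulting exponent is logarithmic in $1/\eps$ for the all-success objective with binary steps, and exponential in $\eps^{-1/2}$ for CVaR.

\paragraph{Limitations.}
The results are statistical. They assume a realizable model class and conditionally independent costs, and they do not cover aggregations that are not functions of the total. Equation~\eqref{eq:main} fixes $\varrho$ and $\eps$ as $H$ grows. It excludes $\eps>\omega(1)$ and the countably many accuracies that equal some $\omega(k)$.

\appendix

\section{Related Work}

\paragraph{Outcome-based RL}
The change of trajectory measure for additive functions is due to \citet{jia} and was improved by \citet{yuan}. We apply it to cumulants. \citet{chen} treat the online problem. The closest work is \citet{ren}. Their nonlinear objectives aggregate deterministic latent rewards by a general rule, and their algorithms use value functions. We treat random latent costs and objectives of the total, and we obtain matching bounds for each objective.

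\paragraph{Risk-sensitive offline RL}
\citet{chandak} and \citet{huang} estimate return distributions off-policy with importance weights, which can be exponentially large under state--action coverage. \citet{wang} optimize certainty equivalents offline with per-step rewards. \citet{slate} estimate reward distributions for slates under an additive decomposition of the distribution function. In our setting the per-step laws combine by convolution.

\paragraph{Moment matching}
Hiding moment-matched laws behind noise is a classical lower-bound method \citep{lns,cai,wy}. Here the laws must be independent sums, and the sharp exponent needs an additional cancellation that occurs only under the behavior policy. \citet{dp} show that matching moments controls total variation for Bernoulli sums whose parameters lie on one side of $1/2$. Lemma~\ref{lem:pbd} is a variant with approximate matching and unrestricted parameters. The binary twins in Appendix~\ref{app:binary} come from \citet[Appendix~B]{dks}, who also show that moments do not control total variation for three-valued terms. Lemma~\ref{lem:approx} uses standard tools of weighted approximation \citep{lub}.

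\section{Technical Lemmas}

The first lemma is a second-moment form of the inequalities of \citet{jia} and \citet{yuan}.

\begin{lemma}[Change of trajectory measure]\label{lem:com}
If $\bar g(\tau)=\sum_hg(s_h,a_h)$, then $\E_\pi\bar g^2\le(H+1)C_{sa}(\pi)\,\E_\mu\bar g^2$.
\end{lemma}
\begin{proof}
Let $V_h$ be the value function of $\mu$ for the reward $g$, with $V_{H+1}=0$. Put $\xi_h=g(s_h,a_h)+V_{h+1}(s_{h+1})-V_h(s_h)$, so that $\bar g=V_1(s_1)+\sum_h\xi_h$. Under $\mu$ the $\xi_h$ are martingale differences. Hence $\E_\mu\bar g^2=V_1(s_1)^2+\sum_h\E_\mu\xi_h^2$. Since $\xi_h$ depends only on $(s_h,a_h,s_{h+1})$, we have $\E_\pi\xi_h^2\le C_{sa}(\pi)\E_\mu\xi_h^2$. Apply Cauchy--Schwarz to the $H+1$ terms.
\end{proof}

\begin{lemma}[Cumulants from Hellinger distance]\label{lem:cum}
If $P,Q$ are sum laws with $H$ terms and $k\ge2$, then $\Delta_k(P,Q)\le(ck)^kH^{k/2}D(P,Q)$.
\end{lemma}
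\begin{proof}
Suppose first that the means differ by at most $2\sqrt H$. Let $Z=(Y-\E_PY)/\sqrt H$. By Hoeffding's lemma, $\E e^{2|Z|}\le c$ under both laws. So there is a universal $r\in(0,1)$ such that $|\E e^{zZ}-1|\le1/2$ under both laws for complex $|z|\le r$. On this disc, Cauchy--Schwarz gives
\[
|\E_Pe^{zZ}-\E_Qe^{zZ}|\le D(P,Q)\bigl(\|e^{zZ}\|_{L^2(P)}+\|e^{zZ}\|_{L^2(Q)}\bigr)\le cD(P,Q).
\]
The logarithms therefore also differ by at most $cD(P,Q)$. Cauchy's estimate yields $|\kappa_j(P)-\kappa_j(Q)|\le c\,j!\,r^{-j}H^{j/2}D(P,Q)$.

Otherwise, since both variances are at most $H/4$, Chebyshev's inequality gives $D\ge\TV\ge1/2$. For $X\in[0,1]$ we have $|\log\E e^{zX}|\le1$ on $|z|\le1/3$, so $|\kappa_j(X)|\le3^jj!$. Thus $\Delta_k\le2H\cdot3^kk!$, which suffices because $H\le H^{k/2}$.
\end{proof}

The next lemma is used in both the upper and the lower bound.

\begin{lemma}[Cumulant correction]\label{lem:corr}
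Let $v\in\mathbb R^k$. For every sufficiently large $m$ there are $[0,1]$-valued variables $Z,Z'$ with
\[
\kappa_j(Z)-\kappa_j(Z')=v_j/m\quad(j\le k),\qquad \PP(Z\ne0),\ \PP(Z'\ne0)\le c^k\|v\|_\infty/m.
\]
Consequently, if $X,X'$ have sum laws, we can add independent $[0,1]$-valued terms to each so that their first $k$ moments agree exactly. The expected number of nonzero added terms is at most $c^k\Delta_k(X,X')$.
\end{lemma}
\begin{proof}
Assume $v\ne0$ and put $a=2(4e)^k\|v\|_\infty$. Let $Z'$ have mass $a/m$ at each of $1/k,\dots,k/k$, and the remaining mass at zero. The required moments of $Z$ are the derivatives at zero of
\[
\E e^{tZ'}\cdot\exp\Bigl(\sum_{j\le k}\frac{v_jt^j}{j!\,m}\Bigr).
\]
They differ from the moments of $Z'$ by $u_j=v_j/m+O(m^{-2})$. For large $m$, $|u_j|\le2\|v\|_\infty/m$.

There is a unique signed measure on $\{0,1/k,\dots,1\}$ with mass zero and moments $u_1,\dots,u_k$. Its weight at $i/k$ is $\sum_{j\ge1}L_{ij}u_j$, where $L_{ij}$ are the coefficients of the $i$-th Lagrange polynomial. We have $\sum_j|L_{ij}|\le2^kk^k/(i!(k-i)!)\le(4e)^k$, so each weight has magnitude at most $a/m$. For large $m$, adding this measure to the law of $Z'$ gives a probability law. We take it as the law of $Z$. Then $\PP(Z\ne0)\le2ka/m$.

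For the last claim, take $v_j=\kappa_j(X')-\kappa_j(X)$. Add $m$ copies of $Z$ to $X$ and $m$ copies of $Z'$ to $X'$.
\end{proof}

\begin{lemma}[Matched characteristic functions]\label{lem:strip}
Let two sum laws share their first $k\ge2$ moments. Let $V$ be their variance, and let $\psi,\psi'$ be the characteristic functions of the two centered laws. For real $t$ and $y>0$,
\[
|\psi(t)-\psi'(t)|\le2\exp\bigl(V(e^y-1-y)\bigr)\tanh^{k+1}\bigl(\pi|t|/(4y)\bigr).
\]
\end{lemma}
\begin{proof}
Bennett's bound on the moment generating function gives $|\psi|,|\psi'|\le\exp(V(e^y-1-y))$ on the strip $|\mathrm{Im}\,z|<y$. The difference vanishes to order $k+1$ at zero. The map $z\mapsto\tanh(\pi z/(4y))$ sends the strip conformally onto the unit disc. Apply the Schwarz lemma.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}
Let $T^M_\pi$ be the law of $\tau$ under $\pi$ in $M$, and let $\eta=3\beta/n$. A star refers to $M^\star$.

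\begin{lemma}[Transfer]\label{lem:transfer}
With probability at least $1-\delta$, we have $M^\star\in\widehat\cM$, and for all $M\in\widehat\cM$, all $\pi$ and all $k\ge2$,
\[
\TV(T^M_\pi,T^\star_\pi)\le\sqrt{28\,C_{sa}(\pi)H\eta},\qquad
\E_\pi\Delta_k(Q^M_\tau,Q^\star_\tau)\le(ck)^k\sqrt{C_{sa}(\pi)H^{k+1}\eta}.
\]
\end{lemma}
\begin{proof}
Let $D_M$ be the Hellinger distance between the laws of one sample under $M$ and $M^\star$. Apply Markov's inequality to the likelihood ratio and to its square root:
\[
\PP\bigl(\mathcal L(M)>\mathcal L(M^\star)+\beta\bigr)\le e^{-\beta},\qquad
\PP\bigl(\mathcal L(M)\ge\mathcal L(M^\star)-\beta\bigr)\le e^{\beta/2-nD_M^2/2}.
\]
By a union bound, with probability at least $1-\delta$, we have $M^\star\in\widehat\cM$ and $D_M^2\le\eta$ for all $M\in\widehat\cM$.

For joint laws $P,Q$ of a pair $(U,V)$, the triangle and data-processing inequalities give
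\[
\E_{U\sim P}D^2(P_{V|U},Q_{V|U})=D^2(P,P_UQ_{V|U})\le4D^2(P,Q).
\]
Hence
\begin{equation}\label{eq:cond}
\E_\mu D^2(Q^M_\tau,Q^\star_\tau)\le4\eta,\qquad
\E_\mu D^2\bigl(P^M_h(\cdot\mid s_h,a_h),P^\star_h(\cdot\mid s_h,a_h)\bigr)\le4\eta.
\end{equation}
For any two laws of a finite sequence, \citet[Lemma~D.2]{foster} show that $D^2(P,Q)\le7\,\E_P\sum_iD^2(P_i,Q_i)$. Here $P_i,Q_i$ are the conditional laws of the $i$-th entry given the past. Together with coverage and \eqref{eq:cond}, this proves the first bound.

The function $\tau\mapsto\kappa_j(Q^M_\tau)-\kappa_j(Q^\star_\tau)$ is a sum of state--action terms. For $j\le k$, Lemma~\ref{lem:cum} and \eqref{eq:cond} bound its second moment under $\mu$ by $4(ck)^{2k}H^k\eta$. Apply Lemma~\ref{lem:com}, sum over $j\le k$, and use Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:transfer}. Since $M^\star\in\widehat\cM$,
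\begin{equation}\label{eq:pess}
J(\widehat\pi)\le\max_{M\in\widehat\cM}J_M(\widehat\pi)\le\max_{M\in\widehat\cM}J_M(\pi).
\end{equation}
Fix $M\in\widehat\cM$. In the mixture $\sum_\tau T^M_\pi(\tau)Q^M_\tau$, replace the weights by $T^\star_\pi(\tau)$. By a maximal coupling, this changes $\varrho$ by at most $LH\,\TV(T^M_\pi,T^\star_\pi)$.

Next apply Lemma~\ref{lem:corr} to each pair $(Q^M_\tau,Q^\star_\tau)$. The two corrected mixtures are $k$-twins. The ceiling of the added cost is at most the number of nonzero added terms, so each correction changes $\varrho$ by at most $Lc^k\E_\pi\Delta_k$. Therefore
\[
J_M(\pi)-J(\pi)\le\omega(k)+LH\,\TV(T^M_\pi,T^\star_\pi)+2Lc^k\,\E_\pi\Delta_k(Q^M_\tau,Q^\star_\tau).
\]
Lemma~\ref{lem:transfer} and $H^3\le H^{k+1}$ finish the proof.
\end{proof}

For Remark~\ref{rem:process}, use the likelihood of the observed costs, and treat $(X_h,s_{h+1})$ as the output of step $h$. The first bound of Lemma~\ref{lem:transfer} then holds for the joint law of the trajectory and its costs. The error is at most $LH\sqrt{28CH\eta}$.

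\section{Lower Bounds for Learning from Totals}\label{app:lower}

\subsection{Masking by Bounded Noise}

\begin{lemma}[Masking]\label{lem:mask}
Let $X,X'\ge0$ satisfy $\E4^X,\E4^{X'}\le\Gamma$. Suppose their moments of order less than $k$ agree and their $k$-th moments differ by $\Delta$. Let $B\sim\mathrm{Bin}(m,1/2)$, and let $U$ be a sum of at least $k+1$ uniform variables on $[0,1]$, all independent. Then
\[
D^2(X+U+B,\,X'+U+B)\le\Gamma^3(ck/m)^k(\Delta^2+k/m).
\]
If $X,X'$ are integer-valued, the same bound holds without $U$.
\end{lemma}
\begin{proof}
\emph{Step 1: expansion in the integer case.}
Let $b_m,p,q$ be the mass functions of $B$, $X+B$ and $X'+B$. Put $\nabla b(x)=b(x-1)-b(x)$. Newton's formula gives
\[
p-q=\sum_{j\ge k}u_j\nabla^jb_m,\qquad u_j=\E\tbinom Xj-\E\tbinom{X'}j.
\]
Here $|u_k|=|\Delta|/k!$ and $\sum_j3^j|u_j|\le2\Gamma$.

For independent fair bits $\xi_1,\dots,\xi_{m+j}$,
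\[
\nabla^jb_m(x)=2^jb_{m+j}(x)\,\E\Bigl[\prod_{i\le j}(2\xi_i-1)\Bigm|\sum_i\xi_i=x\Bigr].
\]
By symmetry, the conditional expectation is the average of $\binom{m+j}j$ orthonormal characters. Its second moment is therefore $\binom{m+j}j^{-1}$. On $I=[m/4,3m/4]$,
\[
\frac{b_{m+j}(x)}{b_m(x)}=\prod_{i\le j}\frac{m+i}{2(m+i-x)}\le2^j.
\]
So $\sum_{x\in I}(\nabla^jb_m)^2/b_m\le9^j\binom{m+j}j^{-1}$. The binomial coefficient increases with $j$ and is at least $(m/j)^j$. Minkowski's inequality now gives
\begin{equation}\label{eq:mink}
\Bigl(\sum_{x\in I}\frac{(p-q)^2}{b_m}\Bigr)^{1/2}\le5|\Delta|\Bigl(\frac km\Bigr)^{k/2}+2\Gamma\Bigl(\frac{k+1}m\Bigr)^{(k+1)/2}.
\end{equation}

\emph{Step 2: passing to Hellinger distance.}
Let $R=\log_4(2\Gamma)$, so that $\PP(X\le R)\ge1/2$. Suppose $R\le m/20$. Since $b_m(x-1)\ge b_m(x)/4$ for $x\ge m/5+1$, we get $p\ge\frac124^{-R}b_m=b_m/(4\Gamma)$ on $I$. The mass of $p$ outside $I$ is at most
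\[
\PP(|B-m/2|>m/8)+\PP(X>m/8)\le3\Gamma e^{-m/32},
\]
and likewise for $q$. Thus
\[
D^2(p,q)\le4\Gamma\sum_{x\in I}\frac{(p-q)^2}{b_m}+6\Gamma e^{-m/32}.
\]
If $R>m/20$, this bound is trivial, because its last term exceeds $2$. Now use \eqref{eq:mink} and the inequality
\begin{equation}\label{eq:exp}
e^{-x}\le\bigl((k+1)/x\bigr)^{k+1}\qquad(x>0).
\end{equation}

\emph{Step 3: real-valued variables.}
By data processing, we may assume that $U$ has exactly $k+1$ terms. Let $S=X+U$ and $S'=X'+U$. The fractional part $\{S\}$ is uniform and independent of $X$.

The characteristic function of $U$ has a zero of order $k+1$ at $2\pi l$ for each integer $l\ne0$. Hence $\E[S^je^{2\pi ilS}]=0$ for $j\le k$. It follows that $\E[S^j\mid\{S\}]=\E S^j$ almost surely, and likewise for $S'$.

Condition on the fractional part being $u$. The integer variables $S-u$ and $S'-u$ then satisfy the hypotheses of the lemma, with the same $\Delta$ and with $4^{k+1}\Gamma$ in place of $\Gamma$. Adding $B$ preserves the fractional part. Apply the integer case and integrate over $u$.
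\end{proof}

\subsection{The Hard Instance}
Fix twins $Q=\sum_jp_jQ_j$ and $Q'=\sum_jp_jQ_j'$, and pad all their sums to $N$ terms. Fix an integer $A\ge2$ with $C\ge4A$ and $\sM\ge A$. Put $d=\lfloor\log_A\sM\rfloor$ and $m=\lfloor(H-N-2)/6\rfloor$. The models are indexed by $\theta\in[A]^d$ and share their transitions. Costs that are not specified below are zero.

\begin{enumerate}
\item The agent chooses to \emph{enter} or to \emph{skip}. Skipping leads to a chain with total cost $N$. Entering leads to a uniformly random context $i\in[d]$.
\item The agent picks an arm $a\in[A]$, and the environment draws $j\sim p$. From then on, the state consists of the time and $(i,a,j)$. The arm is \emph{good} if $a=\theta_i$, and \emph{bad} otherwise.
\item The next $N$ steps offer no choice. Their total cost has law $Q_j$ for a good arm and $Q_j'$ for a bad arm.
\item Three blocks of $2m$ steps follow. Each step offers a \emph{quiet} action with cost zero and a \emph{noisy} action. The noisy cost is a fair bit in the first block, and is uniform on $[0,1]$ in the second. In the third block it is distributed as $Z_j$ for a good arm and as $Z_j'$ for a bad arm. These variables are chosen below.
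\end{enumerate}

The behavior policy enters with probability $2A/C\le1/2$ and makes all other choices uniformly. Any policy reaches $(i,a,j)$ with probability at most $p_j/d$. The behavior policy reaches it and takes a given action with probability at least $p_j/(Cd)$. The remaining occupancy ratios are at most $C/2$. So $C_{sa}(\pi)\le C$ for every $\pi$.

Under $\mu$, the numbers $m_1,m_2,m_3$ of noisy actions in the three blocks are independent $\mathrm{Bin}(2m,1/2)$ variables. Given $(j,m_1,m_2,m_3)$, consider the squared Hellinger distance between the laws of $Y$ for a good arm and a bad arm. Let $\bar h$ be its expectation.

\begin{lemma}[Testing]\label{lem:test}
Let $\varrho$ be monotone. In each model, some policy has value $\varrho(Q)$. If $n\le Cd/(8A^2\bar h)$, then for every learner there is a $\theta$ for which, with probability at least $1/7$,
\[
J(\widehat\pi)\ge\varrho\bigl(zQ+(1-z)Q'\bigr)\quad\text{for some }0\le z<7/(4A).
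\]
\end{lemma}
\begin{proof}
The policy that enters, picks the good arm and stays quiet has value $\varrho(Q)$.

Let $z$ be the probability that $\widehat\pi$ enters and picks a good arm. Its total cost stochastically dominates $zQ+(1-z)Q'$. Also $z\le d^{-1}\sum_i\widehat\pi(\theta_i\mid i)$.

Draw $\theta$ uniformly and fix $i$. Compare model $\theta$ with the model in which all arms of context $i$ are bad. The squared Hellinger distance for one sample is $2\bar h/(Cd)$. For $n$ samples, the total variation distance is therefore at most $\sqrt{2n\bar h/(Cd)}\le1/(2A)$. In the comparison model, $\widehat\pi$ is independent of $\theta_i$, so $\E\widehat\pi(\theta_i\mid i)=1/A$. Hence $\E z\le3/(2A)$. Markov's inequality gives $\PP(z\ge7/(4A))\le6/7$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Choose $(k-1)$-twins with $\gamma=\varrho(Q')-\varrho(Q)>\eps$. Choose $A\ge2$ with $2LN/A<\gamma-\eps$. For $z<7/(4A)$, Assumption~\ref{ass} gives
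\[
\varrho(zQ+(1-z)Q')\ge\varrho(Q')-LNz>\varrho(Q)+\eps.
\]
By Lemma~\ref{lem:test}, it remains to arrange that $\bar h=O(H^{-k-1})$. Constants in this proof may depend on $k$ and on the twins.

Let $v_j=\kappa_k(Q_j')-\kappa_k(Q_j)$. Take $Z_j,Z_j'$ from Lemma~\ref{lem:corr} for the vector $(0,\dots,0,v_j)$. Condition on $(j,m_1,m_2,m_3)$. Let $X$ and $X'$ be the combined cost of item~3 and the third block, for a good arm and a bad arm respectively. Their cumulants of order less than $k$ agree. Their $k$-th cumulants, and hence their $k$-th moments, differ by
\[
\Delta=v_j(1-m_3/m),\qquad\text{where}\quad\E(1-m_3/m)^2=\frac1{2m}.
\]
So the third block nearly cancels the $k$-th cumulant gap under $\mu$, while it has no effect on a quiet policy. Moreover,
\[
\E4^X,\ \E4^{X'}\le4^N(1+3c^k|v_j|/m)^{2m}=O(1).
\]
By Hoeffding's inequality, $m_1,m_2\ge m/2$ except with probability $2e^{-m/4}$. For large $H$ we have $m/2\ge k+1$, so Lemma~\ref{lem:mask} applies on this event. It gives
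\[
\bar h=O\bigl(m^{-k}(\E\Delta^2+1/m)\bigr)+4e^{-m/4}=O(H^{-k-1}).\qquad\qed
\]

\subsection{Proofs of Proposition~\ref{prop:uniform} and Corollary~\ref{cor:poly}}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Take $A=2$ and $Z_j=Z_j'=0$. In the binary case, also set the costs of the second block to zero. On the event $m_1,m_2\ge m/2$, apply Lemma~\ref{lem:mask} with $\Gamma=4^{k+1}$ and $\Delta=0$. Bound the probability of the complementary event using \eqref{eq:exp}. This gives $\bar h\le(ck/H)^{k+1}$. Since $\varrho$ is affine on the segment, the suboptimality in Lemma~\ref{lem:test} is at least $(1-z)\gamma>\gamma/8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Suppose $\ell$ is a polynomial of degree at most $k$, where $k\ge2$. Then $\E[\ell(Y)\mid\tau]$ is a fixed polynomial of degree at most $k$ in the first $k$ cumulants. Each of these is $O(H)$. So $|J_M(\pi)-J(\pi)|$ is at most $O(H^k)$ times the sum of the two quantities in Lemma~\ref{lem:transfer}. Now use \eqref{eq:pess}.

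Suppose $\ell$ is not a polynomial, and fix $k\ge1$. On some interval $[x,x+1]$, it is not a polynomial of degree at most $k$. So its divided difference at some $k+2$ points of this interval is nonzero. Normalize the positive and negative parts of the weights of this divided difference. This gives two laws on $[x,x+1]$, which are therefore sum laws. They are $k$-twins with some gap $\gamma>0$.

The bound on $\bar h$ in the proof of Theorem~\ref{thm:lower} does not involve $\varrho$. With $A=2$, Lemma~\ref{lem:test} gives $n^\star(\gamma/8)=\Omega(H^{k+2})$ at $C=8$ and $\sM=2$. Since $k$ is arbitrary and $\gamma$ does not depend on $H$, no polynomial bound holds.
\end{proof}

\section{Proof of the Success-Count Bounds}\label{app:binary}

\begin{lemma}[Bernoulli sums]\label{lem:pbd}
If $X,X'$ are sums of independent binary variables and $k\ge2$, then $\TV(X,X')\le ce^{-k/200}+c^k\Delta_k(X,X')$.
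\end{lemma}
\begin{proof}
Correct $X$ and $X'$ by Lemma~\ref{lem:corr}. Let $\zeta=c^k\Delta_k$ bound the expected number of nonzero added terms. We may assume $\zeta\le1$. Let $a$ and $V$ be the common mean and variance after correction. Put $v=V+1$ and $T=\min\{\pi,\sqrt{k/(10v)}\}$. Let $\varphi,\varphi'$ be the characteristic functions of $X,X'$.

For $|t|\le T$, apply Lemma~\ref{lem:strip} with $y=T$. We have $e^y-1-y\le2y^2$ on $[0,\pi]$, and $\tanh(\pi/4)\le e^{-2/5}$. Hence $|\varphi(t)-\varphi'(t)|\le2e^{-k/5}+4\zeta$.

For $T<|t|\le\pi$, use $|1-p+pe^{it}|^2=1-4p(1-p)\sin^2(t/2)$ and $\Var X\ge v-2$. These give
\[
|\varphi(t)|\le e^{-t^2\Var(X)/5}\le e^4e^{-k/100}e^{-vt^2/10},
\]
and likewise for $\varphi'$. By Fourier inversion,
\[
\sup_x|\PP(X=x)-\PP(X'=x)|\lesssim\sqrt{k/v}\,(e^{-k/100}+\zeta).
\]
Both $\E(X-a)^2$ and $\E(X'-a)^2$ are at most $v$. For $\lambda\ge1$, sum over $|x-a|\le\lambda\sqrt v$ and use Chebyshev's inequality elsewhere. This gives $\TV\lesssim\lambda\sqrt k\,(e^{-k/100}+\zeta)+\lambda^{-2}$. Take $\lambda=e^{k/400}$.
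\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
For a loss in $[0,1]$, equation \eqref{eq:pess} and Lemmas~\ref{lem:transfer} and~\ref{lem:pbd} bound the suboptimality by
\[
ce^{-k/200}+(ck)^k\sqrt{CH^{k+1}\eta}.
\]
Take $k=O(\log(1/\eps))$ so that the first term is at most $\eps/2$. Since $k\lesssim\sqrt H$, we have $(ck)^{2k}=H^{O(k)}$. The upper bound follows.

For the lower bound, let $N=k+1$ and let $T_N$ be the Chebyshev polynomial. The polynomials $T_N(2r-1)-1$ and $T_N(2r-1)+1$ have all their roots in $[0,1]$. Call the roots $(r_i)$ and $(r_i')$, with multiplicity. The monic versions of the two polynomials differ by the constant $4^{-k}$. So the two lists share their first $k$ elementary symmetric polynomials, and $|\prod r_i-\prod r_i'|=4^{-k}$.

Use the lists as success probabilities. The elementary symmetric polynomials are the binomial moments of the number of successes. The failure counts are therefore $k$-twins, with all-success gap $4^{-k}$. Apply Proposition~\ref{prop:uniform} with $k=\lfloor\log_4(1/(8\eps))\rfloor\in[1,\sqrt H]$.
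\end{proof}

\section{Proof of the CVaR Bounds}\label{app:cvar}

\subsection{Upper Bound on the Modulus}

\begin{lemma}\label{lem:stoploss}
If $X,X'$ have sum laws with the same first $k\ge3$ moments, then
\[
\sup_t|\E(X-t)_+-\E(X'-t)_+|\lesssim1/\log^2k.
\]
\end{lemma}
\begin{proof}
Use the notation of Lemma~\ref{lem:strip}, and put $F=\psi-\psi'$. The means agree, and $|x|=\frac2\pi\int_0^\infty(1-\cos sx)s^{-2}\,ds$. So it suffices to bound $\int_0^\infty|F(s)|s^{-2}\,ds$.

\emph{Case 1: $V\le\sqrt k$.}
Take $y=\frac14\log k$ and $T=\log^2k/(16\pi)$. In Lemma~\ref{lem:strip}, bound two factors by $\tanh x\le x$ and the others by $\tanh x\le\exp(-2e^{-2x})$. For $0\le s\le T$, this gives $|F(s)|\lesssim s^2\exp(k^{3/4}-k^{7/8})$. The integral is at most
\[
cT\exp(k^{3/4}-k^{7/8})+2/T\lesssim1/\log^2k.
\]

\emph{Case 2: $V>\sqrt k$.}
Consider one centered term, with variance $v\le1/4$ and characteristic function $\phi$. For real $|s|\le1$, symmetrization and $1-\cos u\ge u^2/3$ on $[-1,1]$ give $|\phi(s)|^2\le1-2vs^2/3$. For complex $|z|\le1$, we have $|\phi(z)-1|\le v$.

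Hence $|\psi(s)|\le e^{-Vs^2/3}$ on $[-1,1]$, and $\log\psi$ is analytic and bounded by $2V$ on the unit disc. The same holds for $\psi'$. The difference of the logarithms vanishes to order four, so the Schwarz lemma bounds it by $4V|z|^4$. Therefore $|F(s)|\le4Vs^4e^{-Vs^2/3}$ on $[0,1]$. This interval contributes $O(V^{-1/2})$ to the integral.

The tent function $\chi(s)=(1-|s|)_+$ has a nonnegative Fourier transform, and $|\psi|^2$ is a characteristic function. So for every real $a$,
\[
\int\chi(s-a)|\psi(s)|^2\,ds\le\int\chi(s)|\psi(s)|^2\,ds\lesssim V^{-1/2}.
\]
By Cauchy--Schwarz, $|\psi|$ has integral $O(V^{-1/4})$ on every unit interval, and so does $|\psi'|$. The range $s\ge1$ thus contributes $O(V^{-1/4})$. The total is $O(k^{-1/8})\lesssim1/\log^2k$.
\end{proof}

\subsection{A Factorization Lemma}
In this subsection, products of measures are convolutions, a scalar $\lambda$ stands for $\lambda\delta_0$, and $\|\nu\|=|\nu|(\mathbb R)$. Put
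\[
W(x)=(2+|x|)^{9(1+|x|)}.
\]

\begin{lemma}[Factorization]\label{lem:factor}
There is a universal $\eta_0>0$ with the following property. Let $\nu$ be a signed measure on $[-N,N)$ with $\nu(\mathbb R)=0$ and $\int W\,d|\nu|\le\eta_0$. Then there are $S$ and $S'$, each a sum of $N$ independent $[-1,1]$-valued variables, such that
\[
\mathrm{Law}(S)-\mathrm{Law}(S')=a\nu\quad\text{for some }a\in[1/26,1].
\]
\end{lemma}
\begin{proof}
Let $w=\delta_1+\delta_{-1}$, and let $E$ be the Banach space of finite signed measures on $[-1,1)$. We will perturb the factors of $\prod_{i\le N}(w+i^4)$ by positive elements of $E$.

\emph{Step 1: measures as polynomials in $w$.}
Every compactly supported signed measure has a unique finite expansion $\sum_jw^j\beta_j$ with $\beta_j\in E$.

For existence, iterate the identity $\delta_{x+1}+\delta_{x-1}=w\delta_x$. For $x\in[l,l+1)$ or $x\in[-l-1,-l)$, with $l\ge0$, this gives
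\[
\delta_x=U_l(w)\delta_{x_0}-U_{l-1}(w)\delta_{x_1}.
\]
Here $x_0,x_1\in[-1,1)$ are integer translates of $x$, and $U_{-1}=0$, $U_0=1$, $U_{l+1}=wU_l-U_{l-1}$. The polynomial $U_l$ has degree $l$, and its coefficients have absolute sum at most $2^l$. Now integrate over $x$. In particular, measures on $[-N,N)$ have degree less than $N$, and the coefficients of $\nu$ satisfy
\begin{equation}\label{eq:coef}
\|\beta_j\|\le\int_{|x|\ge j}2^{1+|x|}\,d|\nu|\le\eta_0/(j!)^8.
\end{equation}

For uniqueness, suppose $\sum_{j\le l}w^j\beta_j=0$ with $l\ge1$. Restricting to $[l,l+1)$ shows that $\beta_l$ vanishes on $[0,1)$. Restricting to $[-l-1,-l)$ shows that it vanishes on $[-1,0)$. Induct on $l$.

For $\lambda\ge1$, define $[\sum_jw^j\beta_j]_\lambda=\sum_j(-\lambda)^j\beta_j\in E$. This linear map is the identity on $E$, and its kernel is the ideal generated by $w+\lambda$. So the factors of a product may be reduced one at a time. We have $\delta_x=w\delta_{x-1}-\delta_{x-2}$ for $x\in[1,2)$, and a symmetric formula on $[-2,-1)$. These give
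\begin{equation}\label{eq:prod}
\|[gg']_\lambda\|\le2\lambda\|g\|\,\|g'\|\qquad(g,g'\in E).
\end{equation}

\emph{Step 2: the linear part.}
Let $\lambda_i=i^4$ for $i\le N$. Put $\Lambda=\prod_i\lambda_i$ and $D_i=\prod_{j\ne i}(\lambda_j-\lambda_i)$. We have
\[
\prod_{j\ne i}\Bigl|1-\frac{i^2}{j^2}\Bigr|=\frac{(N-i)!\,(N+i)!}{2(N!)^2}\ge\frac12,\qquad
\prod_{j\ne i}\Bigl(1+\frac{i^2}{j^2}\Bigr)\ge2^{i-1}.
\]
Hence $|D_i|/\Lambda\ge2^{i-2}/i^4$. By \eqref{eq:coef},
\[
\|[\nu]_{\lambda_i}\|\le\eta_0\sum_j(i^{j/2}/j!)^8\le\eta_0e^{8\sqrt i}.
\]
Give $E^N$ the norm $\|g\|_*=\sum_ii\|g_i\|$, and set $b_i=\Lambda[\nu]_{\lambda_i}/D_i$. For a small universal $\eta_0$,
\[
\|b\|_*\le4\eta_0\sum_{i\ge1}i^52^{-i}e^{8\sqrt i}\le1/100.
\]

\emph{Step 3: the nonlinear part.}
For $g\in E^N$, let $\Phi(g)=\prod_i(w+\lambda_i+g_i)$. Then $[\Phi(g)]_{\lambda_i}=D_i(g_i+R_i(g))$, where
\[
R_i(g)=\sum_{\emptyset\ne I\subseteq[N]\setminus\{i\}}\Bigl[g_i\prod_{j\in I}\frac{g_j}{\lambda_j-\lambda_i}\Bigr]_{\lambda_i}.
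\]
We have $\lambda_i/|\lambda_j-\lambda_i|\le i/|i-j|\le2j$. The term indexed by $I$ is multilinear in $g$, and by \eqref{eq:prod} its norm is at most $\|g_i\|\prod_{j\in I}4j\|g_j\|$. Differentiating term by term shows that, on the ball $\|g\|_*\le r=1/50$, the map $R$ has Lipschitz constant at most
\[
(e^{4r}-1)+4re^{4r}\le1/4.
\]
Also $R(0)=0$.

\emph{Step 4: a positive solution.}
Let $g^+,g^-$ be the coordinatewise Jordan parts of $g$. Each is a $1$-Lipschitz function of $g$. So the map
\[
g\mapsto b-R(g^+)+R(g^-)
\]
sends the ball into itself and is a $1/2$-contraction. Its fixed point satisfies $g^++R(g^+)-g^--R(g^-)=b$. Equivalently,
\[
[\Phi(g^+)-\Phi(g^-)-\Lambda\nu]_{\lambda_i}=0\qquad(i\le N).
\]
The terms $w^N$ cancel, so the measure in brackets lives on $[-N,N)$. It is thus a polynomial in $w$ of degree less than $N$ with $N$ distinct roots. Hence $\Phi(g^+)-\Phi(g^-)=\Lambda\nu$.

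Each factor $w+\lambda_i+g_i^\pm$ is a positive measure on $[-1,1]$, with mass between $\lambda_i$ and $\lambda_i+3$. The two products have equal mass, because $\nu(\mathbb R)=0$. That mass lies between $\Lambda$ and $\Lambda\prod_i(1+3/i^4)\le26\Lambda$. Normalize the factors.
\end{proof}

\subsection{Lower Bound on the Modulus}

\begin{lemma}[Weighted approximation]\label{lem:approx}
For $k\ge3$, there is a signed measure $\nu$ on $[-k,k]$ that annihilates all polynomials of degree at most $k$, and satisfies $\int W\,d|\nu|=1$ and $\int|x|\,d\nu\ge1/(c\log^2k)$.
\end{lemma}
\begin{proof}
Let $p$ be a real polynomial of degree at most $k$, and put $\zeta=\sup_{|x|\le k}\bigl||x|-p(x)\bigr|/W(x)$. By the Hahn--Banach and Riesz theorems, it suffices to show that $\zeta\ge1/(c\log^2k)$.

Put $u=4W(1)\zeta>0$. We may assume $u\le1$. Let $q(x)=(p(x+u)-p(x))/u$. Then $q(0)\ge1/2$ and $q(-u)\le-1/2$. So the derivative of $q$ is at least $1/u$ somewhere in $[-1,0]$.

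For $|s|\le k-1$, we have $|q(s)|\le1+W(|s|+1)$. For larger real $|s|$, Chebyshev's extremal inequality gives $|q(s)|\le(2|s|/(k-1))^k(1+W(k))$. So on the whole real line,
\[
\log|q(s)|\lesssim\min\{1+|s|,k\}\log(2+|s|).
\]
In either half-plane, $\log|q|$ is bounded by the Poisson integral of its boundary values. For $|x|\le2$ and $|y|\le1$, this gives
\[
\log|q(x+iy)|\lesssim1+|y|\int_4^\infty\frac{\min\{s,k\}\log s}{s^2}\,ds\lesssim1+|y|\log^2k.
\]
Cauchy's estimate on discs of radius $1/\log^2k$ bounds the derivative of $q$ on $[-1,0]$ by $c\log^2k$. Hence $u\ge1/(c\log^2k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cvar}}

\emph{The modulus.}
The bound of Lemma~\ref{lem:stoploss} is preserved by mixtures. The formula for $\CVaR_\alpha$ then gives $\omega(k)\le c/(\alpha\log^2k)$. A nondecreasing convex $1$-Lipschitz loss has the form $\ell(0)+\int(y-t)_+\,\lambda(dt)$, where $\lambda$ is positive with mass at most one. So the same bound holds for such a loss with $\alpha=1$.

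For the lower bound, take $\nu$ from Lemma~\ref{lem:approx}. Apply Lemma~\ref{lem:factor} to $\eta_0\nu$ with $N=k+1$. The resulting sums share their first $k$ moments, and $\E|S|-\E|S'|\ge1/(c\log^2k)$. Let $P'$ and $P$ be the laws of $(S+N)/2$ and $(S'+N)/2$. They are sum laws with $N$ terms. At $t=N/2$,
\[
\gamma:=\E_{P'}(Y-t)_+-\E_P(Y-t)_+=\tfrac14(\E|S|-\E|S'|)\ge\frac1{c\log^2k}.
\]

For any law $\widetilde P$, the point $t$ is a $(1-\alpha)$-quantile of $(1-\alpha)\delta_t+\alpha\widetilde P$, because $\alpha\le1/2$. So the CVaR of this mixture is $t+\E_{\widetilde P}(Y-t)_+$. It follows that
\[
Q=(1-\alpha)\delta_t+\alpha P,\qquad Q'=(1-\alpha)\delta_t+\alpha P'
\]
are $k$-twins with gap $\gamma$, and that CVaR is affine on the segment between them.

\emph{The sample complexity.}
In Theorem~\ref{thm:upper}, take $k=\lceil\exp(c/\sqrt{\alpha\eps})\rceil$, so that $\omega(k)\le\eps/2$. Since $H\ge2$, we have $(ck)^{2k}H^{k+1}/(\alpha\eps)^2\le H^{O(k^2)}$. This proves the upper bound.

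For the lower bound, apply Proposition~\ref{prop:uniform} to the twins above. Take $k=\lfloor\exp(c_0/\sqrt\eps)\rfloor$, where $c_0\le1/4$ is a universal constant small enough that $\gamma/8\ge\eps$. If $1/\log^2H\le\eps\le1/c$, then $H$ is large and $3\le k\le H^{1/4}$. Hence
\[
n^\star(\eps)\ge C\log\sM\cdot H^{(k+1)/2}.
\]
Finally, take $k$ to be a sufficiently small multiple of $H$. The same proposition gives $n^\star(\eps)\ge2^{\Omega(H)}$ for $\eps\le1/(c\log^2H)$. \qed

\end{document}
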